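# Computing VLDC String Kernels with Quadratically Many Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VLDC kernel of Narisawa, Bannai, Hatano, Inenaga and Takeda counts the distinct variable-length-don't-care patterns that match two strings. For strings of lengths $n\ge m$, their algorithm makes $O(n^4)$ additions and takes $O(n^5)$ time and space. We show that $O(nm)$ additions and subtractions suffice over any alphabet. This gives the exact value in $O(n^3)$ bit operations, or in $O(n^3/\log n)$ time and $O(n^2)$ space on a word RAM. It also gives a $(1\pm n^{-c})$-approximation in $O(nm)$ time for every constant $c$. The three weighted VLDC kernels, whose known algorithms are exponential, become computable in polynomial time. Finally, we show that the quadratic number of operations has optimal exponent under the Orthogonal Vectors hypothesis, even for the parity of the kernel over five letters.

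## 1 Introduction

A string kernel compares two texts through the features they share, and lets a support vector machine use those features without listing them. A learner evaluates the kernel many times, so the cost of one evaluation decides which feature sets are usable.

Substrings and subsequences are the classical features [11]. Narisawa et al. [12] combined the two by using *variable-length-don't-care* (*VLDC*) patterns such as $\star ab\star ba\star$, which require several substrings to occur in a given order. Their kernel $K(s,t)$ is the number of such patterns that match both $s$ and $t$. They also defined three weighted kernels, one of which was the most accurate in their spam classification experiments.

These kernels have been expensive to evaluate. The main algorithm of [12, Theorem 2] counts paths in a product automaton of size $O(n^4)$. The counts have $O(n)$ bits, so it takes $O(n^5)$ time and space. The algorithms for the weighted kernels enumerate patterns. We know of no later improvement. The closest quadratic algorithm is that of Elzinga, Rahmann and Wang [9] for counting distinct common subsequences. It covers the patterns in which every constant segment is a single character.

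In this paper, we show that segments of arbitrary length cost only a constant factor more. The table compares the bounds for strings of lengths $n\ge m$ over $\sigma$ letters.

| Kernel | Time in [12] | Arithmetic operations here |
|---|---|---|
| $K$ | $O(n^5)$, with $O(n^4)$ additions | $O(nm)$ |
| $K'$ | $O(n2^{2n})$ | $O(nm)$ |
| $K''_\ell$ | $O(\max\{n^4,\ell2^\ell\sigma^\ell\})$ | $O(\ell nm)$ |
| $K'''_r$ | $O(n^{r+1}r)$ | $O(rnm)$ |

When additions are charged by length, as in [12], our time for $K$ is $O(n^3)$. The algorithm subtracts large numbers, but we prove that it is numerically stable. Hence $O(\log n)$-bit floating-point arithmetic gives $K$ to high accuracy in $O(nm)$ time.

We complement the algorithm with a conditional lower bound. Reductions from formulas are known for the *length* of a longest common subsequence [1, 2]. A count also includes all the non-optimal patterns, so we need a different construction. We make the counting recurrence itself run a three-register program modulo any given $q\ge2$.

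## 2 Preliminaries

### 2.1 VLDC Patterns

Let $\Sigma$ be an alphabet and $\varepsilon$ the empty string. We write $x[1,i]$ for the prefix of $x$ of length $i$. Following [12], we consider the patterns
$$\Pi'=\{\star w_1\star\cdots\star w_k\star \mid k\ge0,\ w_1,\dots,w_k\in\Sigma^+\},$$
where $k=0$ gives the pattern $\star$. We call $w_1,\dots,w_k$ the *segments* of the pattern $p$, and denote their multiset by $Con(p)$. The length of $p$ is $|p|=1+\sum_i(|w_i|+1)$.

A pattern *matches* $x$ if its segments occur in $x$ in order and without overlap. Let $P(x)$ be the set of patterns in $\Pi'$ that match $x$. In a match, each position of $x$ is unused, starts a segment, or continues one. Thus $|P(x)|\le3^{|x|}$.

### 2.2 Model of Computation

The input strings $s$ and $t$ have lengths $n\ge m\ge1$, with $n\ge 2$. Our algorithms only test characters for equality. *Time* and *space* refer to a RAM with $\Theta(\log n)$-bit words.

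An *operation over* a commutative ring $R$ is a word instruction, or an assignment, addition, subtraction or multiplication of elements of $R$. When we count such operations, the control flow may depend on the strings but may not inspect ring elements.

## 3 VLDC Kernels

We first recall the four kernels.

**Definition 1 ([12]).** The *VLDC kernel* is $K(s,t)=|P(s)\cap P(t)|$. For $\lambda>1$, the *weighted VLDC kernel* is
$$K'(s,t)=\sum_{p\in P(s)\cap P(t)}\ \sum_{w\in Con(p)}\lambda^{|w|}.$$
The kernels $K''_\ell$ and $K'''_r$ restrict the outer sum to patterns with $|p|\le\ell$ and $|Con(p)|\le r+1$, respectively.

We will obtain all four from one sum.

**Definition 2.** Let $R$ be a commutative ring with identity. A function $f:\{1,2,\dots\}\to R$ has *order* $\kappa$ if it is given in the form $f(k)=\sum_{\nu=1}^\kappa\alpha_\nu\beta_\nu^k$ with $\alpha_\nu,\beta_\nu\in R$. We put
$$K_f(s,t)=\sum_{p\in P(s)\cap P(t)}\ \prod_{w\in Con(p)}f(|w|).$$

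In particular, $K=K_f$ for the constant function $f=1$.

## 4 Algorithms for VLDC Kernels

### 4.1 A Recurrence over Prefixes

An *array* is a function $Y(i,j)\in R$ of integers $i\le n$ and $j\le m$ that vanishes whenever an index is negative. For $i,j\ge1$, put
$$\Delta Y(i,j)=Y(i,j)-Y(i-1,j)-Y(i,j-1)+Y(i-1,j-1).$$
Our goal is the array $G$ with $G(i,j)=K_f(s[1,i],t[1,j])$ for $i,j\ge0$.

For $w\in\Sigma^+$, let $e_i(w)$ be the end position of the rightmost occurrence of $w$ in $s[1,i]$, or $0$ if there is none. Define $e'_j(w)$ in the same way for $t[1,j]$. For an array $Y$ and $i,j\ge0$, let
$$(TY)(i,j)=\sum_{w\in\Sigma^+}f(|w|)\,Y\bigl(e_i(w)-|w|,\ e'_j(w)-|w|\bigr).$$
Only common substrings of the two prefixes contribute to this sum.

The first lemma applies to whole segments the last-occurrence argument used for counting distinct subsequences [9].

**Lemma 1.** $G(i,j)=1+(TG)(i,j)$ *for all* $i,j\ge0$.

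*Proof.* The pattern $\star$ contributes $1$. Every other pattern has a unique form $pw\star$ with $p\in\Pi'$ and $w\in\Sigma^+$. In a match, the last segment can always be moved to its rightmost occurrence. So $pw\star$ matches $s[1,i]$ if and only if $w$ occurs there and $p$ matches $s[1,e_i(w)-|w|]$. The same holds for $t$. Summing over $p$ and $w$ gives the claim. □

Let $L(i,j)$ be the length of the longest common suffix of $s[1,i]$ and $t[1,j]$. For a fixed pair $(i,j)$ and $1\le k\le L(i,j)$, define
$$g_k=\max\{g<i\mid L(g,j)\ge k\},\qquad h_k=\max\{h<j\mid L(i,h)\ge k\},$$
where $\max\emptyset=0$.

**Lemma 2.** *For every array $Y$ and all $i,j\ge1$,*
$$\begin{aligned}\Delta(TY)(i,j)=\sum_{k=1}^{L(i,j)}f(k)\bigl[&Y(i-k,j-k)-Y(g_k-k,j-k)\\&-Y(i-k,h_k-k)+Y(g_k-k,h_k-k)\bigr].\end{aligned}\tag{1}$$

*Proof.* Consider the four terms that a string $w$ contributes to the left side. If $w$ is not a suffix of $s[1,i]$, then $e_i(w)=e_{i-1}(w)$ and the terms cancel. They also cancel if $w$ is not a suffix of $t[1,j]$.

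Otherwise $w$ is the common suffix of some length $k\le L(i,j)$, so $e_i(w)=i$ and $e'_j(w)=j$. Since $w$ is a suffix of $t[1,j]$, it ends at position $g$ of $s$ exactly when $L(g,j)\ge k$. Hence $e_{i-1}(w)=g_k$. Symmetrically, $e'_{j-1}(w)=h_k$. □

The sums (1) can have $\Theta(nm^2)$ terms in total. We group them by splitting $\{1,\dots,L(i,j)\}$ into maximal intervals on which $(g_k,h_k)$ is constant. We call these the *intervals of* $(i,j)$.

The pairs $(g_k,i)$ describe consecutive occurrences of substrings, and a single string can have $\Theta(n\log n)$ such pairs [10]. For fixed $j$, however, only suffixes of $t[1,j]$ matter, and the logarithm disappears. The proof uses the standard stack for nearest larger values (cf. [6]).

**Lemma 3.** *The pairs $(i,j)$ have at most $3nm$ intervals in total. All intervals and their values $(g_k,h_k)$ can be listed in $O(nm)$ time.*

*Proof.* We have $L(i,j)=L(i-1,j-1)+1$ if $s[i]=t[j]$, and $L(i,j)=0$ otherwise. So the table $L$ takes $O(nm)$ time.

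Fix $j$. Write $L_g=L(g,j)$ for $g\ge1$, and use the sentinel $L_0=\infty$. We scan $i=1,\dots,n$ with a stack. Before step $i$, the stack holds, in increasing order from the bottom, the indices $0\le g<i$ such that $L_g>L_{g'}$ for all $g<g'<i$. Step $i$ pops all entries with $L_g\le L_i$, inspects the new top, and pushes $i$. This preserves the invariant.

Let $1\le k\le L_i$. The index $g_k$ has $L$-value at least $k$, and all indices strictly between $g_k$ and $i$ have $L$-value less than $k$. Therefore, before step $i$, the index $g_k$ is the topmost stack entry with $L$-value at least $k$. It is either popped in step $i$ or is the inspected top.

The $L$-values increase down the stack. So step $i$ yields the step function $k\mapsto g_k$ in sorted order, with at most one breakpoint per pop. There are at most $n$ pops for each $j$, and hence at most $nm$ overall.

The symmetric scan yields the functions $k\mapsto h_k$ with at most $nm$ breakpoints overall. For each $(i,j)$ we merge the two sorted lists. The number of intervals of $(i,j)$ is at most one more than the number of its breakpoints. □

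### 4.2 Exact Computation

**Theorem 1.** *For any strings $s,t$ and any $f$ of order $\kappa$, the value $K_f(s,t)$ can be computed with $O(\kappa nm)$ operations over $R$. In particular, $K(s,t)$ can be computed with $O(nm)$ integer additions and subtractions and $O(nm)$ further time.*

*Proof.* Precompute the intervals and the powers $\beta_\nu^k$ for $0\le k\le m$. Define the diagonal sums
$$D_\nu(x,y)=\sum_{k\ge1}\beta_\nu^k\,G(x-k,y-k).$$
They vanish if $x\le0$ or $y\le0$. Otherwise
$$D_\nu(x,y)=\beta_\nu\bigl(G(x-1,y-1)+D_\nu(x-1,y-1)\bigr).\tag{2}$$
For $0\le k_0<k_1$, the definition gives
$$\sum_{k=k_0+1}^{k_1}f(k)\,G(x-k,y-k)=\sum_{\nu=1}^\kappa\alpha_\nu\Bigl(\beta_\nu^{k_0}D_\nu(x-k_0,y-k_0)-\beta_\nu^{k_1}D_\nu(x-k_1,y-k_1)\Bigr).\tag{3}$$

Set $G(i,0)=G(0,j)=1$, and process the pairs $(i,j)$ with $i,j\ge1$ in lexicographic order:

1. Compute each $D_\nu(i,j)$ by (2).
2. Evaluate (1) for $Y=G$, one interval at a time. An interval with value $(g,h)$ needs four applications of (3), with $(x,y)=(i,j),(g,j),(i,h),(g,h)$.
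3. Set $G(i,j)=G(i-1,j)+G(i,j-1)-G(i-1,j-1)+\Delta(TG)(i,j)$.

Every entry that is read has already been computed or is a known boundary value. Step 3 is correct because $\Delta G=\Delta(TG)$ by Lemma 1. Each pair and each interval costs $O(\kappa)$ operations, so Lemma 3 gives the bound. For $K$ we have $\kappa=\alpha_1=\beta_1=1$, and no multiplication is needed. □

**Corollary 1.** *The integer $K(s,t)$ can be computed with $O(n^3)$ bit operations. On the word RAM, it can be computed in $O(nm(1+m/\log n))$ time and $O(nm)$ space.*

*Proof.* Since $K(s,t)\le3^m<2^{2m}$, we may work modulo $2^{2m}$. This gives the first bound.

For the second, Chebyshev's estimates give a constant $C$ such that the primes in $(n,Cn]$ have product greater than $3^n$. List them in $O(n)$ time with a linear sieve, and select primes until their product exceeds $3^m$. This selects $J=O(1+m/\log n)$ primes. Run the algorithm modulo each of them, reusing the space. Chinese remaindering then recovers $K(s,t)$ in $O(J^2+J\log n)$ time. □

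For the weighted kernels, we turn a product of segment weights into a sum by adjoining an element $\eta$ with $\eta^2=0$. This is the device behind the expectation semiring [8].

**Theorem 2.** *The values $K'(s,t)$, $K''_\ell(s,t)$ and $K'''_r(s,t)$ can be computed with $O(nm)$, $O(\ell nm)$ and $O(rnm)$ operations over $\mathbb Z[\lambda]$, respectively. For rational $\lambda$, all three are computable in polynomial time, even when $\ell$ and $r$ are part of the input.*

*Proof.* Let $R_0=\mathbb Z[\lambda][\eta]/(\eta^2)$. In this ring,
$$\prod_{w\in Con(p)}(1+\eta\lambda^{|w|})=1+\eta\sum_{w\in Con(p)}\lambda^{|w|}.$$
Thus $K'$ is the coefficient of $\eta$ in $K_f$ for $f(k)=1+\eta\lambda^k$.

For $K''_\ell$, take $R=R_0[z]/(z^\ell)$ and $f(k)=z\cdot z^k+\eta z\cdot(\lambda z)^k$. The weight of $p$ acquires the factor $z^{|p|-1}$, which is nonzero exactly when $|p|\le\ell$.

For $K'''_r$, take $R=R_0[z]/(z^{r+2})$ and $f(k)=z+\eta z\cdot\lambda^k$. The factor is now $z^{|Con(p)|}$, which is nonzero exactly when $|Con(p)|\le r+1$. In both cases the kernel is the sum of the coefficients of the monomials $\eta z^e$ in $K_f$.

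All three functions have order $2$. Every multiplication in Theorem 1 has a factor that is some $\alpha_\nu$ or a power of some $\beta_\nu$, and these are monomials. So each operation over $R$ costs $O(1)$, $O(\ell)$ or $O(r)$ operations over $\mathbb Z[\lambda]$, respectively.

Finally, we may assume $\ell\le2m+1$ and $r\le m$. Each scalar that occurs is an integer polynomial in $\lambda$ of degree $O(m)$, with coefficients of absolute value $2^{O(m)}$. For rational $\lambda$ it therefore has polynomially many bits. □

### 4.3 Floating-Point Computation

A classifier needs only the leading digits of a kernel value. We use the standard floating-point model with unit roundoff $\omega$: each addition or subtraction returns its exact result multiplied by a factor in $[1-\omega,1+\omega]$.

**Theorem 3.** *Let $0<\delta\le1$. With mantissas of $7\log_2n+\log_2(1/\delta)+O(1)$ bits, the algorithm of Theorem 1 returns $K(s,t)$ with relative error at most $\delta$. Hence, for every constant $c>0$, relative error $n^{-c}$ is achieved deterministically in $O(nm)$ time.*

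*Proof.* Let $\hat G$ be the computed array. Let $H(i,j)$ be the maximum of $|\hat G(i',j')|$ over all $i'\le i$ and $j'\le j$ with $(i',j')\ne(i,j)$.

Fix $i,j\ge1$, and unfold by (2) each diagonal sum used for $\hat G(i,j)$. This exhibits $\hat G(i,j)$ as the floating-point value of a tree of additions and subtractions with $S=O(n^2)$ leaves. Each leaf is zero or an earlier entry of $\hat G$, and has absolute value at most $H(i,j)$.

Identities (1) and (3) hold for every array, with its own diagonal sums. So the exact value of this tree is
$$\hat G(i-1,j)+\hat G(i,j-1)-\hat G(i-1,j-1)+\Delta(T\hat G)(i,j).$$
If $S\omega\le1$, the rounding error is at most $S((1+\omega)^S-1)H(i,j)\le2S^2\omega H(i,j)$. Therefore
$$|\Delta(\hat G-T\hat G)(i,j)|=O(n^4\omega)\,H(i,j).$$

The function $\hat G-1-T\hat G$ vanishes on row $0$ and column $0$, and $H$ is nondecreasing in both arguments. Summing over a rectangle gives, for an absolute constant $C$,
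$$|\hat G(i,j)-1-(T\hat G)(i,j)|\le Cn^6\omega\,H(i,j).\tag{4}$$
Choose $\omega\le\delta/(2Cn^7)$, with $C$ large enough that also $S\omega\le1$. Put $\theta=\delta/n$.

We prove by induction in lexicographic order that $|\hat G(i,j)-G(i,j)|\le i\theta\,G(i,j)$. The boundary entries are exact. For $i,j\ge1$, the induction hypothesis and the monotonicity of $G$ give $H(i,j)\le2G(i,j)$. So the right side of (4) is at most $\theta G(i,j)$.

For $f=1$, the operator $T$ has nonnegative coefficients, and $(TY)(i,j)$ reads only rows with index less than $i$. Lemma 1 now gives
$$|\hat G(i,j)-G(i,j)|\le(i-1)\theta\,(TG)(i,j)+\theta\,G(i,j)\le i\theta\,G(i,j).$$
At $(n,m)$ this is the required bound. All exponents are $O(n)$ in magnitude, so for $\delta=n^{-c}$ each number occupies $O(1)$ words. □

In particular, the normalized kernel $K(s,t)/\sqrt{K(s,s)K(t,t)}$ used in [12] can be evaluated to relative error $n^{-c}$ in $O(n^2)$ time.

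## 5 Hardness of the VLDC Kernel

Let $F(u,v)$ be a formula with binary $\wedge$ and unary $\neg$ gates, whose leaves are coordinates of two Boolean vectors $u$ and $v$. For lists $U=(u^0,\dots,u^{N-1})$ and $V=(v^0,\dots,v^{N-1})$, let $\#F(U,V)$ be the number of index pairs $(\alpha,\beta)$ with $F(u^\alpha,v^\beta)=1$.

**Theorem 4.** *Given $q\ge2$, a formula $F$ of depth $\tau$, and lists $U,V$, one can construct strings $s_1,s_2,s_3,s_4,t$ of length $O(q4^\tau N)$ over five letters such that*
$$K(s_1,t)-K(s_2,t)-K(s_3,t)+K(s_4,t)\equiv\#F(U,V)\pmod q.$$
*The construction takes time linear in the input and output sizes.*

The proof occupies Sections 5.1–5.3. All counts there are taken modulo $q$.

### 5.1 Subsequence Counts and Register Programs

Fix a string $t$. For a string $x$ and $0\le j\le|t|$, let $\varphi(x)_j$ count the distinct common subsequences of $x$ and $t$ whose leftmost embedding in $t$ ends at $j$. The empty subsequence ends at $0$. The sum of the coordinates of $\varphi(x)$ is the number $cs(x,t)$ of distinct common subsequences.

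Let a letter $a$ occur in $t$ at positions $j_1<j_2<\cdots$, and put $j_0=0$. *Reading* $a$ is the linear map on vectors $\varphi\in\mathbb Z_q^{|t|+1}$ that simultaneously replaces each $\varphi_{j_i}$, $i\ge1$, by
$$\sum_{j_{i-1}\le j<j_i}\varphi_j$$
and keeps all other coordinates. Reading a string means reading its letters from left to right.

**Lemma 4.** *Reading $a$ maps $\varphi(x)$ to $\varphi(xa)$. For any vector $\varphi$, let $o_i$ be the sum of $\varphi_j$ over those $0\le j<j_i$ that are not positions of $a$. Reading $a$ preserves every $o_i$, and shifts the sequence $(\varphi_{j_i}-o_i)_{i\ge1}$ one place to the right, inserting $0$ and dropping the last term.*

*Proof.* A string not ending in $a$ is a subsequence of $xa$ exactly when it is one of $x$. A string $wa$ is a subsequence of $xa$ exactly when $w$ is one of $x$. Its leftmost embedding in $t$ ends at $j_i$ exactly when that of $w$ ends in $[j_{i-1},j_i)$. This proves the first claim.

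The sums $o_i$ involve only unchanged coordinates. The new value at $j_1$ is $o_1$, and for $i>1$ the new value at $j_i$ is $\varphi_{j_{i-1}}+o_i-o_{i-1}$. This proves the second claim. □

We use three registers $r_{\mathtt A},r_{\mathtt B},r_{\mathtt C}\in\mathbb Z_q$. Throughout, $a,b,c$ denote the letters $\mathtt A,\mathtt B,\mathtt C$ in some order. An *instruction* has the form
$$r_b\leftarrow r_b+\xi\zeta\,r_a,\tag{5}$$
where $\xi$ is $1$ or a coordinate of $u$, and $\zeta$ is $\pm1$ or $\pm$ a coordinate of $v$.

The next lemma is the construction of Ben-Or and Cleve [5], which builds on Barrington [4]. We include the proof to fix the instruction set.

**Lemma 5 ([5]).** *For a formula $F$ of depth $\tau$, letters $a\ne b$ and either sign, there is a program of at most $4^\tau$ instructions whose only net effect is $r_b\leftarrow r_b\pm F(u,v)\,r_a$.*

*Proof.* A leaf needs one instruction. For $\neg F_1$, add $\pm r_a$ and then $\mp F_1r_a$ to $r_b$. For $F_1\wedge F_2$, recursively perform
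$$r_c\leftarrow r_c+F_1r_a,\quad r_b\leftarrow r_b\pm F_2r_c,\quad r_c\leftarrow r_c-F_1r_a,\quad r_b\leftarrow r_b\mp F_2r_c.$$
This restores $r_c$ and adds $\pm F_1F_2r_a$ to $r_b$. □

Let $I_1,\dots,I_\Lambda$ be this program for $r_{\mathtt B}\leftarrow r_{\mathtt B}+F(u,v)\,r_{\mathtt A}$.

### 5.2 Gadgets

A *station* is the string $\mathtt A^{2q}\mathtt B^{2q}\mathtt C^{2q}$. For each letter, its first $q$ positions in the station form the *rear cell*, and its other $q$ positions form the *front cell*.

The *gate* of instruction (5) and vector $v$ is
$$a^\gamma\,b^q\,a^{q-\gamma}\,c^q,\qquad 0\le\gamma<q,\quad\gamma\equiv-\zeta\pmod q.$$
A gate has one cell for each letter, consisting of the $q$ positions of that letter. We call its $b$-cell the *inner cell*. Define
$$t=Z_0\,\Gamma_1\,Z_1\,\Gamma_2\cdots\Gamma_{2N\Lambda}\,Z_{2N\Lambda}.$$
Here the $Z_j$ are stations, and $\Gamma_{\beta\Lambda+i}$ is the gate of $I_i$ and $v^{\beta\bmod N}$, for $0\le\beta<2N$ and $1\le i\le\Lambda$.

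We complete $t$ by inserting copies of a *marker* letter $\mathtt M$ into $2N$ of its stations. Markers belong to no cell.

- For $0\le\beta<N$, the *entry station* $Z_{\beta\Lambda}$ becomes $\mathtt M^{q-1}\mathtt A^q\,\mathtt M\,\mathtt A^q\mathtt B^{2q}\mathtt C^{2q}$.
- For $N\le\beta<2N$, the *exit station* $Z_{\beta\Lambda}$ becomes $\mathtt A^{2q}\mathtt B^{q+1}\,\mathtt M\,\mathtt B^{q-1}\mathtt M^{q-1}\mathtt C^{2q}$.

Write $\bar a=a^q$. The *driver* of instruction (5) and vector $u$ is
$$\bar b\,\bar a\,\bar b\,\bar a\,\bar a\,\bar b\,\bar c^{\,3}\quad\text{if }\xi=1,\qquad\qquad\bar a^{\,3}\,\bar b^{\,3}\,\bar c^{\,3}\quad\text{if }\xi=0.$$

A vector is *regular* if it is constant on every cell and vanishes at $0$ and at all markers. Its constant on a cell is the *value* of that cell. The *offset* of the inner cell of a gate is $\gamma$ times the value of the $a$-cell of that gate. All other cells have offset $0$.

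**Lemma 6.** *Let $y\in\{\mathtt A,\mathtt B,\mathtt C\}$. Reading $\bar y$ keeps a regular vector regular and changes only the values of $y$-cells. It preserves their offsets, and shifts the differences "value minus offset" one $y$-cell to the right, inserting $0$.*

*Proof.* The coordinates of a whole cell sum to $0$ modulo $q$. So, at a position of $y$, the sum $o_i$ of Lemma 4 receives a contribution only from a cell of another letter that has positions on both sides. This happens only in an inner cell, where the contribution is its offset. Thus $o_i$ always equals the offset of the cell containing $j_i$.

Each $y$-cell consists of $q$ consecutive occurrences of $y$. Applying Lemma 4 $q$ times proves the claim. □

The *packet* $(r_{\mathtt A},r_{\mathtt B},r_{\mathtt C})$ at a station is the following regular vector. For each letter $y$, it has value $-r_y$ on the rear $y$-cell and $r_y$ on the front $y$-cell of that station. It is zero elsewhere.

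**Lemma 7.** *Let $\Gamma_j$ be the gate of an instruction $I$ and a vector $v$. Reading the driver of $I$ and $u$ turns a packet at $Z_{j-1}$ into a packet at $Z_j$, whose registers result from executing $I$ on input $(u,v)$.*

*Proof.* Let $I$ be (5). Each letter has five cells in $Z_{j-1}\Gamma_jZ_j$, the third of which lies in the gate. We apply Lemma 6 repeatedly. While all other cells have value zero, the only offset that can be nonzero is that of the third $b$-cell. It equals $-\zeta$ times the value of the third $a$-cell.

Suppose $\xi=1$, and put $\rho=r_b+\zeta r_a$. The values evolve as follows.

| String just read | $a$-cells | $b$-cells |
|---|---|---|
| (start) | $(-r_a,r_a,0,0,0)$ | $(-r_b,r_b,0,0,0)$ |
| $\bar b$ | $(-r_a,r_a,0,0,0)$ | $(0,-r_b,r_b,0,0)$ |
| $\bar a$ | $(0,-r_a,r_a,0,0)$ | $(0,-r_b,r_b,0,0)$ |
| $\bar b$ | $(0,-r_a,r_a,0,0)$ | $(0,0,-\rho,\rho,0)$ |
| $\bar a\bar a$ | $(0,0,0,-r_a,r_a)$ | $(0,0,-\rho,\rho,0)$ |
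| $\bar b$ | $(0,0,0,-r_a,r_a)$ | $(0,0,0,-\rho,\rho)$ |

Only the second $\bar b$ is affected by an offset, namely $-\zeta r_a$. Subtracting it gives $(0,-r_b,\rho,0,0)$. Shifting gives $(0,0,-r_b,\rho,0)$. Adding it back gives $(0,0,-\rho,\rho,0)$, as in the table. Afterwards $\bar c^{\,3}$ moves the two $c$-values to $Z_j$.

If $\xi=0$, then $\bar a^{\,3}$ first moves the $a$-values to $Z_j$. The offset is then zero, so the $b$-values and $c$-values follow unchanged.

In both cases no nonzero value is shifted past a fifth cell, so all other cells stay zero. □

### 5.3 The Reduction

*Proof of Theorem 4.* Let $\mu=2qN$ be the number of markers in $t$. Consider the vector
$$\psi=\varphi(\mathtt M^\mu\mathtt A^q)-\varphi(\mathtt M^\mu)-\varphi(\mathtt A^q)+\varphi(\varepsilon).$$
It counts the strings $\mathtt M^i\mathtt A^j$ with $1\le i\le\mu$ and $1\le j\le q$ by the end of their leftmost embedding. That end is the $j$-th $\mathtt A$ after the $i$-th marker.

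No marker lies inside an $\mathtt A$-cell, and each marker is followed by an $\mathtt A$-cell. So each marker adds $1$ to every position of the next $\mathtt A$-cell. In an entry station, the rear $\mathtt A$-cell receives $q-1\equiv-1$ and the front one receives $1$. The $q$ markers of an exit station all add to the same cell, and so cancel. Hence $\psi$ is the sum of the packets $(1,0,0)$ at the $N$ entry stations.

Let $x$ be the concatenation, for $\alpha=0,\dots,N-1$, of the drivers of $I_1,\dots,I_\Lambda$ for $u^\alpha$. Reading is linear, so we can follow each packet separately. By Lemma 7, reading $x$ moves the packet at the entry station $Z_{\beta\Lambda}$ to the exit station $Z_{(\beta+N)\Lambda}$. On arrival it has
$$r_{\mathtt B}=\sum_{\alpha=0}^{N-1}F\bigl(u^\alpha,v^{(\alpha+\beta)\bmod N}\bigr).$$
Over $0\le\beta<N$, these values sum to $\#F(U,V)$.

Now read $\mathtt M^\mu$. By Lemma 4, the coordinate of each marker becomes the sum of the non-marker coordinates to its left. This sum is zero unless the marker splits a cell. The only such markers are the first markers of the exit stations. Each has exactly one position of the front $\mathtt B$-cell to its left, and so receives the value $r_{\mathtt B}$ of that station. The non-marker coordinates sum to zero. The sum of all coordinates is therefore $\#F(U,V)$.

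Put
$$x_1=\mathtt M^\mu\mathtt A^q\,x\,\mathtt M^\mu,\quad x_2=\mathtt M^\mu\,x\,\mathtt M^\mu,\quad x_3=\mathtt A^q\,x\,\mathtt M^\mu,\quad x_4=x\,\mathtt M^\mu.$$
By linearity and Lemma 4, we have shown that
$$cs(x_1,t)-cs(x_2,t)-cs(x_3,t)+cs(x_4,t)\equiv\#F(U,V)\pmod q.\tag{6}$$

Obtain $s_i$ by inserting a fifth letter $\mathtt X$ after every letter of $x_i$. Since $\mathtt X$ does not occur in $t$, every segment of a pattern common to $s_i$ and $t$ is a single letter other than $\mathtt X$. These patterns correspond bijectively to the common subsequences of $x_i$ and $t$, so $K(s_i,t)=cs(x_i,t)$.

Each station, gate and driver has length $O(q)$, and $\Lambda\le4^\tau$. This gives the length and time bounds. □

### 5.4 Consequences

The *Orthogonal Vectors* (*OV*) problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain a pair, one from each list, with inner product $0$. The *OV hypothesis* states that no bounded-error algorithm solves it in $N^{2-\delta}d^{O(1)}$ time for a fixed $\delta>0$. Reductions from OV underlie the quadratic lower bounds for edit distance and longest common subsequence [3, 7]. We assume this hypothesis directly and do not use the Strong Exponential Time Hypothesis. See [13] for the recently announced refutation of the latter and its relation to OV.

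**Corollary 2.** *Assume the OV hypothesis, and fix $q\ge2$ and $\delta>0$. For strings of length at most $n$ over five letters, $K(s,t)\bmod q$ cannot be computed in $O(n^{2-\delta})$ time. Moreover, $K(s,t)$ cannot be computed with $O(n^{2-\delta})$ operations over $\mathbb Z$.*

*Proof.* We may assume $\delta<1$. Given an OV instance, give each vector an independent uniformly random bit as coordinate $0$, and let
$$F(u,v)=u_0\wedge v_0\wedge\bigwedge_{i=1}^d\neg(u_i\wedge v_i).$$
With balanced conjunctions, $F$ has depth $\log_2d+O(1)$. If there is no orthogonal pair, then $\#F(U,V)=0$.

Suppose that $(\alpha,\beta)$ is an orthogonal pair of the original instance. Let $W$ be the number of vectors in $V$ that were orthogonal to $u^\alpha$ and received the bit $1$. Flipping $v^\beta_0$ changes $W$ by one, so $W\not\equiv0\pmod q$ with probability at least $1/2$. Flipping $u^\alpha_0$ changes $\#F(U,V)$ by $W$. Hence $\#F(U,V)\not\equiv0\pmod q$ with probability at least $1/4$.

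Theorem 4 produces strings of length $O(Nd^2)$. An $O(n^{2-\delta})$-time algorithm for $K\bmod q$ would thus solve OV in $O(N^{2-\delta}d^4)$ time, after a constant number of repetitions.

Finally, an algorithm that uses $O(n^{2-\delta})$ operations over $\mathbb Z$ can be run modulo $2$ in $O(n^{2-\delta})$ time, because its control flow does not inspect ring elements. □

By (6), the same conclusions hold for counting distinct common subsequences over four letters. So the quadratic algorithm of [9] also has conditionally optimal exponent.

## 6 Conclusions and Future Work

We reduced the number of arithmetic operations for the VLDC kernel from $O(n^4)$ to $O(nm)$, and showed that the exponent $2$ is optimal under the OV hypothesis. The bit complexity drops from $O(n^5)$ to $O(n^3)$, and high-accuracy approximation takes $O(nm)$ time. The same recurrence computes all three weighted kernels in polynomial time.

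Some questions remain. Our lower bound matches the number of operations and the time needed modulo a fixed integer, but it does not show that the full $O(n)$-bit value requires cubic bit complexity. It also does not cover approximation or alphabets of two to four letters. For long texts, it would be useful to keep the quadratic number of operations while storing only a near-linear number of values.
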